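\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\tr}{\mathrm{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\allowdisplaybreaks

\begin{document}

\title{One More Replica Is Necessary for Every Observable:\\
Sharp Precision Thresholds for Nonlinear Properties of Quantum States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Joint measurements on $k+1$ copies of a $d$-dimensional state $\rho$ estimate $\tr(\rho^{k+1}O)$ at a cost independent of $d$.
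Ye, Liu, and Deng proved that measurements on $k$ copies need $\Omega(\sqrt d)$ samples, provided that $O$ has large trace norm and the error $\eps$ is below $\delta_k\norm{O}_1/(10d)$, where $\delta_k=(2(k+1))^{-k}$.
In this work, we remove the condition on the observable and locate the error at which hardness sets in.
For every $O$ of unit operator norm, including rank-one projectors, we prove a lower bound $\Omega(\Delta\sqrt d/\eps)$ whenever $\eps$ is a small constant fraction of $\Delta=\delta_k\max\{1/(k+1),\norm{O}_1/d\}$ or less.
For fixed $k$ and small $\eps$, all observables therefore have the same sample complexity $\Theta(\sqrt d/\eps+1/\eps^2)$.
Conversely, we give $k$-replica protocols with dimension-independent cost at larger errors.
The transition occurs at $\eps=\Theta(\delta_k)$ for state moments and Pauli observables, and at $\eps=\Theta(\delta_k/k)$ for observables of bounded rank, with constants independent of $k$.
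Up to these constants, this answers an open question of Ye, Liu, and Deng.
The lower bound hides a phase in a ring of $k+1$ vectors, only one of which is known to the learner.
The protocols rest on a new inequality: two distributions with the same first $k$ power sums differ by at most $32\delta_k$ in the next one.
\end{abstract}

\tableofcontents

\section{Introduction}
Quantities of the form $\tr(\rho^{k+1}O)$ appear in entropy estimation, entanglement detection, virtual cooling, and error mitigation.
They are linear in $\rho^{\otimes(k+1)}$, so a device that holds $k+1$ replicas of $\rho$ can estimate them within error $\eps$ from $\cO(k/\eps^2)$ samples.
Replicas are expensive, and one would like to know exactly when the last of them can be saved.

Ye, Liu, and Deng~\cite{YLD} showed that saving it can be exponentially costly in the number of qubits.
Write
\begin{equation}
\delta_k:=(2(k+1))^{-k}.
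\end{equation}
Their main theorem assumes $\norm{O}_\infty\le1$, $\norm{O}_1\ge2(k+1)^{2k}$, and
\begin{equation}\label{eq:oldrange}
50(k+1)^3d^{-1/2}\le\eps\le\delta_k\norm{O}_1/(10d),
\end{equation}
and concludes that every $k$-replica protocol needs $\Omega\big(\sqrt d/(k\eps^{1/(k+1)})\big)$ samples.

The interval \eqref{eq:oldrange} is empty unless $\norm{O}_1>\sqrt d$, and it contains a constant error only if $\norm{O}_1=\Omega(d)$.
This leaves out $O=|\psi\rangle\langle\psi|$, which measures the fidelity of a virtually distilled state with a known target.
The later lower bound of Zeng~\cite{Zeng} also assumes $\norm{O}_1=\Omega(d)$, and that work asks what happens without it.
\begin{center}
\textit{For which observables is the last replica necessary?}
\end{center}

The error in \eqref{eq:oldrange} is also superexponentially small in $k$.
Some restriction is unavoidable, since $\tr(\rho^{k+1})$ can be inferred from lower moments once $\eps\ge2(k+1)e^{-k}$~\cite{Shin}.
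Closing the gap between these two scales is posed as an open problem in~\cite{YLD}.
\begin{center}
\textit{At which precision does the last replica become necessary?}
\end{center}

We answer both questions.
The last replica is necessary for every nonzero observable.
The precision at which this happens is determined, up to an absolute constant, by $k$ and the singular values of the observable.

\subsection{Our results}
Throughout the paper $t:=k+1$.
Let $N_k(O,\eps)$ be the least number of samples with which an adaptive $k$-replica protocol estimates $\tr(\rho^tO)$ within additive error $\eps$, with probability $0.9$, on every $d$-dimensional state.
Implicit constants are absolute unless we say that $k$ is fixed.

\paragraph{Lower bounds for every observable.}
Our first result has no hypothesis on the trace norm, no lower limit on the error, and no requirement that $d$ be large.

\begin{theorem}\label{thm:main}
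There is an absolute constant $c>0$ with the following property.
Let $k\ge1$ and $d\ge2$, let $O$ be a $d$-dimensional observable with $\norm{O}_\infty=1$, and put
\[
\Delta:=\delta_k\max\Big\{\frac1{k+1},\frac{\norm{O}_1}{d}\Big\}.
\]
For every $0<\eps\le c\Delta$,
\[
N_k(O,\eps)\ge c\Big(\frac{\Delta\sqrt d}{\eps}+\frac{k}{\eps^2}\Big).
\]
\end{theorem}

Since $\Delta/\eps\ge(\Delta/\eps)^{1/t}\ge\eps^{-1/t}/(2t)$, this contains the main theorem of~\cite{YLD}, apart from the absolute constant in the upper limit on $\eps$.
It also extends the replica hierarchy to all observables.
At $\eps=c\delta_k/t$, one needs at least $\sqrt d$ samples with $k$ replicas and only $t^{\cO(t)}$ with $k+1$.
For fixed $k$ the bound is tight.

\begin{corollary}\label{cor:tight}
Fix $k\ge1$. For all $d\ge2$, all $O$ with $\norm{O}_\infty=1$, and all $0<\eps\le c\delta_k/t$,
\[
N_k(O,\eps)=\Theta\big(\sqrt d/\eps+1/\eps^2\big).
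\]
The upper bound uses only $\lceil t/2\rceil$ replicas.
\end{corollary}

Thus a single diagonal entry of $\rho^{k+1}$ is as hard to estimate as the whole trace.

\paragraph{Precision thresholds.}
Our second result shows that the small error in Theorem~\ref{thm:main} is intrinsic.
Let $s_1\ge\dots\ge s_d$ be the singular values of $O$.

\begin{theorem}\label{thm:easy}
Let $k\ge1$ and $0<\eps\le1$.
\begin{enumerate}
\item[(a)] If $\eps\ge17\delta_k$, then $N_k(I,\eps)=\cO(k^4\log(2k)/\eps^2)$.
\item[(b)] Let $\norm{O}_\infty=1$ and $1\le r\le d$. If $\eps\ge100\,\delta_k\max\{1/t,s_r\}$, then $N_k(O,\eps)\le2^{\cO(k)}r^5/\eps^2$.
\end{enumerate}
\end{theorem}

Now apply Theorem~\ref{thm:main} to states supported on the $r$ eigenvectors of $O$ belonging to $s_1,\dots,s_r$.
The restriction of $O$ to their span has trace norm at least $rs_r$, so the two theorems meet.

\begin{corollary}[Sharp thresholds]\label{cor:threshold}
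Let $\norm{O}_\infty=1$, $2\le r\le d$, $0<\eps\le 1$, and $\eps_r:=\delta_k\max\{1/t,s_r\}$. Then
\[
N_k(O,\eps)\ge\sqrt r\quad\text{if }\eps\le c\,\eps_r,
\qquad\qquad
N_k(O,\eps)\le2^{\cO(k)}r^5/\eps^2\quad\text{if }\eps\ge100\,\eps_r.
\]
\end{corollary}

For the identity and for Pauli strings, the cost changes from dimension-independent to at least $\sqrt d$ at $\eps=\Theta(\delta_k)$.
A projector of rank $r\ll d$ has two transitions when $k$ is large.
Its cost starts to grow polynomially with $r$ at $\eps=\Theta(\delta_k)$, but stays independent of $d$ down to $\eps=\Theta(\delta_k/k)$.

\paragraph{An extremal inequality for power sums.}
For a finite vector $p$, write $m_j(p):=\sum_ip_i^j$.
The protocols in Theorem~\ref{thm:easy} follow from a classical statement.

\begin{theorem}\label{thm:gap}
Let $p,q$ be nonnegative vectors of any finite length, each with sum at most $1$.
If $\abs{m_j(p)-m_j(q)}\le\eta$ for $1\le j\le k$, then
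\[
\abs{m_{k+1}(p)-m_{k+1}(q)}\le32\,\delta_k+8(k+1)\eta.
\]
\end{theorem}

The Chebyshev construction of~\cite{YLD} has $\eta=0$ and gap $2\delta_k$, and its authors expected it to be optimal.
Theorem~\ref{thm:gap} confirms this within a factor of $16$ for all $k$.
The constant $2$ itself cannot always be kept: for $k=1$, a point mass and a long uniform vector have gap close to $1=4\delta_1$.

\subsection{Overview of techniques}
\paragraph{Ring ensembles.}
A Haar-random vector barely overlaps the support of a low-rank observable.
A hard state for such an observable must therefore involve a known vector $v_0$.
We place $v_0$ on a ring with $k$ Gaussian vectors $v_1,\dots,v_k$, mix superpositions of neighbors, and attach a phase $e^{i\phi}$ to one edge.
Like a magnetic flux, this phase affects only closed walks that wind around the ring.
Such walks have at least $k+1$ steps.
Hence $\phi$ first appears in $v_0^\dagger\rho^jv_0$ at $j=k+1$, up to errors that vanish with the dimension.

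\paragraph{Indistinguishability.}
We differentiate the probability of a measurement record with respect to $\phi$ and integrate by parts $k$ times.
Each integration either moves one step along the ring within the same round, or couples that round to a second one.
We stop expanding a term as soon as it involves two rounds.
Walks that return to $v_0$ without winding contribute nothing, and one round has too few replicas to complete the ring.
What remains is essentially an inner product of two vector martingales, of size $\cO(N/\sqrt d)$ for $N$ samples.
The ensemble contains a maximally mixed component, which must have weight $\cO(1/k)$ if it is not to shrink the signal.
An orthogonality argument shows that this weight suffices to control the variances.

\paragraph{Upper bounds.}
After sorting $p$ and $q$, a difference of power sums is a signed integral over the intervals between $p_i$ and $q_i$.
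Linear programming duality reduces Theorem~\ref{thm:gap} to polynomial approximation on $k+1$ points of alternating sign.
These points have a small sum because $p$ and $q$ are normalized, and positivity of a Jacobi matrix then bounds the approximation error.
We pass from moments to observables by differentiating $\tr[((I+uO)\rho)^t]$ in $u$.
Centering $O$ first keeps the trace near one on a constant range of $u$, which avoids losing a factor of $k$.

\subsection{Future directions}
\paragraph{Constants.}
We determine the thresholds only up to absolute constants, which we have not optimized.
What is the best constant in Theorem~\ref{thm:gap} as $k\to\infty$?

\paragraph{Growing $k$.}
Below the threshold, our lower and upper bounds on the coefficient of $\sqrt d/\eps$ are $\Omega(\Delta)$ and $\cO(k)$.
The correct dependence on $k$ remains open.
We also make no claim about the running time of the estimators in Theorem~\ref{thm:easy}.

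\paragraph{Fewer replicas.}
With at least $t/2$ replicas, the observable does not affect the scaling in $d$ and $\eps$.
Does its rank matter when fewer replicas are available?

\section{Related works}
\paragraph{Replica lower bounds.}
The separation between one and two replicas for purity was established in~\cite{ACQ,CCHL}.
It was extended to all $k$ in~\cite{YLD} using mixtures of Haar-random states.
Zeng~\cite{Zeng} applied that method to $\lceil t/2\rceil-1$ replicas, for observables with $\norm{O}_1=\Omega(d)$.
A bound $\Omega(k/\eps^2)$ for every observable and large $k$ is proved in~\cite{CWYZ}. It holds for unrestricted measurements and does not grow with $d$.
To our knowledge, no dimension-dependent bound for every observable was known.

\paragraph{Dependence on the error.}
For purity, Gong, Haferkamp, Ye, and Zhang~\cite{GHYZ} proved $\Omega(\sqrt{d/\eps})$.
Li, Liu, Tian, Qin, and Lui~\cite{Li} improved this to $\Omega(\sqrt d/\eps)$, which gives the case $k=1$, $O=I$ of Corollary~\ref{cor:tight}.
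They integrate by parts on the sphere and obtain inner products between scores of different rounds.
Our Lemma~\ref{lem:score} is a higher-order identity of the same kind.

\paragraph{Smooth interpolation and filtering.}
Liu~\cite{Liu} showed that the single-copy complexity of $\tr(\rho^t)$ at constant error is $\Theta(d^{h/(h+1)})$ with $h=\lceil\log_2t\rceil$, and that the same holds for $\tr(\rho^tO)$ in the worst case over $O$.
For one replica, $t\ge3$, and $O=I$, this is stronger than $\sqrt d$.
Liu's proof differentiates along a path of Gaussian ensembles with matched moments and uses martingale second moments, and we use the same framework.
The cosine spectra on that path, whose endpoints are the Chebyshev spectra of~\cite{YLD}, are the spectra of a ring with flux.
Recovering weighted moments by filtering with $O$ and interpolating also appears in~\cite{Liu}.
The new ingredients here are the known vector on the ring, the estimates for $k$-replica rounds that are uniform in $k$, and Theorem~\ref{thm:gap}.

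\paragraph{Upper bounds.}
Shin, Lee, Lee, and Jeong~\cite{Shin} extrapolate moments through Newton's identities.
These identities bound the gap in Theorem~\ref{thm:gap}, for $\eta=0$, by $1/k!$, which still exceeds $\delta_k$ by a factor of roughly $(2e)^k$.
The upper bound of Corollary~\ref{cor:tight} is proved in~\cite{YLD} up to logarithmic factors, building on~\cite{ALL,Du}.

\section{Preliminaries}
We write $\norm{\cdot}_1$, $\norm{\cdot}_F$, and $\norm{\cdot}_\infty$ for the trace, Frobenius, and operator norms, and $\norm{\cdot}$ for the Euclidean norm of a vector.

\subsection{$k$-replica protocols}
We use the model of~\cite{YLD}.
In each of $T$ rounds, the protocol measures $k$ fresh copies of $\rho$ with a POVM that may depend on earlier outcomes.
Its sample complexity is $kT$.
Random choices can be absorbed into the POVMs.

Refining a POVM only adds information.
For lower bounds we may therefore assume that every effect is $|w\rangle\langle w|$ for a nonzero vector $w$, with $\sum_w|w\rangle\langle w|=I$.
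A record $(w_1,\dots,w_T)$ then has probability $\prod_n\langle w_n|\rho^{\otimes k}|w_n\rangle$.
For continuous POVMs, sums are read as integrals and probabilities as densities.
If $\rho$ is supported on a known subspace, we first compress all effects to the $k$-th tensor power of that subspace.

\subsection{Subroutines}\label{sec:sub}
\paragraph{Direct estimation.}
Let $j\le k$ and let $M_1,\dots,M_j$ be known matrices with $\prod_i\norm{M_i}_\infty\le R$.
The number $\tr(M_1\rho\cdots M_j\rho)$ is the expectation in $\rho^{\otimes j}$ of $M_1\otimes\dots\otimes M_j$ times a cyclic shift.
Measuring the Hermitian and anti-Hermitian parts estimates it within $\eta\le R$, with failure probability $\gamma\le1/2$, in $\cO(R^2\eta^{-2}\log(1/\gamma))$ rounds.

\paragraph{Generalized swap test.}
Run the Hadamard test for the cyclic shift on $\rho^{\otimes j}$, accept the outcome $+$, and keep one register.
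This prepares the subnormalized state $(\rho+\rho^j)/2$.

\begin{lemma}[Inner product estimation~\cite{ALL}]\label{lem:ALL}
For unknown $d$-dimensional states $\sigma,\sigma'$, single-copy measurements on $\cO(\sqrt d/\eps+1/\eps^2)$ copies of each estimate $\tr(\sigma\sigma')$ within $\eps$ with probability $0.99$.
\end{lemma}

\begin{lemma}[M.~Riesz's interpolation formula, see {\cite[Ch.~X]{Zygmund}}]\label{lem:riesz}
There are $u_1,\dots,u_{2t}\in[-1,1]$ and real $\lambda_1,\dots,\lambda_{2t}$ with $\sum_i\abs{\lambda_i}=t$ such that $g'(0)=\sum_i\lambda_ig(u_i)$ for every polynomial $g$ of degree at most $t$.
\end{lemma}
This is the usual trigonometric formula applied to $g(\sin\theta)$ at $\theta=0$.

\section{Indistinguishability of ring ensembles}\label{sec:ring}
In this section $\cH=\mathbb Cf\oplus\cV$, where $f$ is a unit vector and $\cV$ has dimension $D$.
Let $P$ be the projector onto $\cV$.
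We assume
\begin{equation}\label{eq:Dlarge}
D\ge C_0\,\delta_k^{-4}=C_0(2t)^{4k}
\end{equation}
for a large absolute constant $C_0$.
Let $e_0,\dots,e_k$ be the standard basis of $\mathbb C^t$, with $e_t:=e_0$.

\begin{definition}[Ring ensembles]
For $\phi\in\mathbb R$, put $\omega_0=e^{i\phi}$, $\omega_1=\dots=\omega_k=1$, and
\begin{equation}
B:=\frac1t\,e_0e_0^\dagger+\frac1{2t}\sum_{a=0}^{k}(e_a+\omega_ae_{a+1})(e_a+\omega_ae_{a+1})^\dagger .
\end{equation}
Let $v_0=\sqrt D f$, and let $v_1,\dots,v_k$ be independent standard complex Gaussian vectors in $\cV$, so that $\E v_av_a^\dagger=P$.
Let $V$ be the matrix with columns $v_0,\dots,v_k$.
The ensemble $\cE_\phi$ is the law of $\rho=W/\tau$, where
\begin{equation}
W:=\beta I+VBV^\dagger,\qquad \beta:=16/t,\qquad \tau:=\tr W .
\end{equation}
\end{definition}

The matrix $B$ is positive semidefinite with $\tr B=1+1/t$.
Its second summand has operator norm at most $2/t$, so $\norm{B}_\infty\le3/t$.
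Entries of powers of $B$ are sums over walks on a ring of $t$ sites.
A step from $a$ to $a+1$ has weight $\omega_a/(2t)$, the reverse step has the conjugate weight, and staying in place has a real weight.
For $t=2$ the ring has two parallel edges.

\subsection{Concentration of ring ensembles}
\begin{lemma}\label{lem:conc}
Let $O$ be an observable on $\cH$ with $\norm{O}_\infty\le1$.
Put $o_0=f^\dagger Of$ and $o=\tr(PO)/D$.
There is a number $F_0$, independent of $\phi$, such that with probability at least $0.99$ over $\rho\leftarrow\cE_\phi$,
\[
\tr(\rho^tO)=F_0+\Big(1+\frac{17}t\Big)^{-t}\,\frac{\delta_k}{t}\,(o_0+ko)\cos\phi+\cO\big(t^2/\sqrt D\big).
\]
\end{lemma}
\begin{proof}
Let $\Gamma=V^\dagger V/D$ and $\Gamma_O=V^\dagger OV/D$.
Their means are $I$ and $\bar O:=\mathrm{diag}(o_0,o,\dots,o)$, and every entry has variance at most $1/D$. Hence
\begin{equation}\label{eq:gram}
\E\norm{\Gamma-I}_F^2\le t^2/D,\qquad \E\norm{\Gamma_O-\bar O}_F^2\le t^2/D .
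\end{equation}
With probability at least $0.99$, both norms are at most $15t/\sqrt D$. We work on this event.

Put $M=VBV^\dagger/D$. Then $\norm{M}_\infty\le6/t$ and $\tr M\le3$, so $\tr M^j=\cO(1)$ for $1\le j\le t$.
Expanding $(W/D)^t=(\beta I/D+M)^t$ and using $t\ge2$ gives
\[
\tr\big((W/D)^tO\big)=\tr\big(\Gamma_OB(\Gamma B)^{t-1}\big)+\cO(1/D)=\tr(\bar OB^t)+\cO\big(t^2/\sqrt D\big).
\]
In the second step we replaced the $t$ random factors by their means one at a time.
Similarly, $\tau/D=1+17/t+\cO(t/\sqrt D)$.

A closed walk of length $t$ has a weight independent of $\phi$ unless it winds around the ring.
From each site exactly two such walks wind, and their weights are $(2t)^{-t}e^{\pm i\phi}$.
So each diagonal entry of $B^t$ is a constant plus $2(2t)^{-t}\cos\phi=(\delta_k/t)\cos\phi$.
Dividing by $(\tau/D)^t$ proves the lemma.
\end{proof}

\subsection{Changing the phase}
\begin{theorem}\label{thm:ring}
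Let $\mathsf P_\phi$ be the law of the record of a $k$-replica protocol with $T$ rounds on $\rho\leftarrow\cE_\phi$. Then
\[
d_{\mathrm{TV}}(\mathsf P_\phi,\mathsf P_{\phi'})=\cO\big(\abs{\phi-\phi'}\,kT/\sqrt D\big).
\]
\end{theorem}

Choose an orthonormal basis $|0\rangle=f,|1\rangle,\dots,|D\rangle$ of $\cH$.
Treat the entries of $W$ as independent complex variables.
Let $\nabla$ be the matrix of commuting differential operators $\nabla_{ml}=\partial/\partial W_{lm}$, so that $dF=\tr(\nabla F\,dW)$.
Put $\cD_j:=\nabla(P\nabla)^{j-1}$. Explicitly,
\[
(\cD_jF)_{ml}=\sum_{i_1,\dots,i_{j-1}=1}^{D}\nabla_{mi_1}\nabla_{i_1i_2}\cdots\nabla_{i_{j-1}l}F .
\]
For an outcome $w$ of one round, define
\begin{equation}
\ell_w(W):=\frac{\langle w|W^{\otimes k}|w\rangle}{(\tr W)^k},\qquad A_j:=\frac{\cD_j\ell_w}{\ell_w}.
\end{equation}
On the ensemble $\ell_w>0$, because $W\succeq\beta I$.
Each $A_j$ is Hermitian, because $\ell_w$ is real on Hermitian matrices.
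We write $\ell_n$ and $A_{n,j}$ for these objects in round $n$.

Let $Q=I-e_0e_0^\dagger$ on $\mathbb C^t$, and define
\[
c^{(j)}:=(BQ)^je^{i\phi}e_1,\qquad y_j:=Vc^{(j)} .
\]
We need two facts about these vectors. First,
\begin{equation}\label{eq:real}
c^{(j)}_0\in\mathbb R\qquad\text{for }0\le j\le k-1 .
\end{equation}
Indeed, $e^{-i\phi}c^{(j)}_0$ is a sum over walks from site $1$ that first reach site $0$ at step $j$.
The long way around takes at least $k$ steps.
So each such walk ends with the step of weight $e^{-i\phi}/(2t)$, and all its other steps have real weights.

Second,
\begin{equation}\label{eq:admissible}
v_0^\dagger W^{-1}v_0\le t,\qquad y_j^\dagger W^{-1}y_j\le(2/t)^{2j-1}\quad(j\ge1).
\end{equation}
The first bound follows from $W\succeq v_0v_0^\dagger/t$.
For the second, $W\succeq VBV^\dagger$ gives $y_j^\dagger W^{-1}y_j\le\norm{B^{1/2}Qc^{(j-1)}}^2$, and $\norm{BQ}_\infty\le2/t$.

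\begin{lemma}[Derivative of the record probability]\label{lem:score}
Fix a record and put $\Phi=\prod_{n=1}^T\ell_n$, so that its probability is $\E_V\Phi$. Then
\[
\partial_\phi\,\E_V\Phi=-\frac1t\,\mathrm{Im}\,\E_V[\Phi S],
\qquad
S:=\sum_{n}v_0^\dagger A_{n,t}\,y_k+\sum_{j=1}^k\sum_{n\ne n'}v_0^\dagger A_{n,j}PA_{n',1}\,y_j .
\]
\end{lemma}
\begin{proof}
All functions below are smooth in $V$ and $\phi$, with derivatives of polynomial growth in $V$.
We may therefore differentiate under the expectation and integrate by parts.
Since $\partial_\phi W=\frac{i}{2t}(e^{i\phi}v_1v_0^\dagger-e^{-i\phi}v_0v_1^\dagger)$,
\begin{equation}\label{eq:start}
\partial_\phi\Phi=-\frac1t\,\mathrm{Im}\sum_n\Phi\,v_0^\dagger A_{n,1}y_0 .
\end{equation}
For $a\ne0$ and $1\le i\le D$, Gaussian integration by parts gives
\[
\E[v_{a,i}F(W)]=\E[\partial F/\partial\bar v_{a,i}]=\E\sum_l(\nabla_{il}F)\,(VBe_a)_l .
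\]
So for a matrix-valued function $H(W)$ and a vector $x\in\mathbb C^t$,
\[
\E[v_0^\dagger HVx]=x_0\,\E[v_0^\dagger Hv_0]+\E[v_0^\dagger H'\,VBQx],
\qquad H'_{ml}:=\sum_{i=1}^D\nabla_{il}H_{mi}.
\]
Take $H=\Phi A_{n,j}=(\cD_j\ell_n)\prod_{n'\ne n}\ell_{n'}$ and $x=c^{(j-1)}$, where $1\le j\le k$.
The product rule gives
\[
H'=\Phi A_{n,j+1}+\Phi\sum_{n'\ne n}A_{n,j}PA_{n',1}.
\]
The term $x_0\,\E[v_0^\dagger Hv_0]$ is real, by \eqref{eq:real} and because $H$ is Hermitian. Therefore
\[
\mathrm{Im}\,\E[\Phi\,v_0^\dagger A_{n,j}y_{j-1}]
=\mathrm{Im}\,\E[\Phi\,v_0^\dagger A_{n,j+1}y_j]
+\mathrm{Im}\sum_{n'\ne n}\E[\Phi\,v_0^\dagger A_{n,j}PA_{n',1}y_j].
\]
Apply this successively for $j=1,\dots,k$ to the expectation of \eqref{eq:start}.
\end{proof}

The next lemma controls a single round. Its proof is in Section~\ref{sec:oneround}.

\begin{lemma}\label{lem:oneround}
Fix $V$ and $\phi$, and put $\kappa=\max\{2,D/\tau\}$ and $\vartheta=t^2\kappa/16$.
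For any rank-one POVM, draw $w$ with probability $\ell_w(W)$.
Then $\E A_j=0$ for all $j\ge1$. Moreover, for all $y,z\in\cH$,
\begin{align}
\E\abs{z^\dagger A_1y}^2&\le2k^2\,(y^\dagger W^{-1}y)\,\norm z^2/\tau,\label{eq:one-a}\\
\E\abs{z^\dagger A_jv_0}^2&\le8k^2t\,\vartheta^{j-1}\norm z^2/\tau\qquad(1\le j\le k),\label{eq:one-b}\\
\E\abs{z^\dagger A_tv_0}^2&\le2k^2\,\vartheta^{k}\,\norm z^2/(tD\tau).\label{eq:one-c}
\end{align}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:ring}]
By Lemma~\ref{lem:score}, the sum of $\abs{\partial_\phi\mathsf P_\phi}$ over all records is at most $\E\abs S/t$.
Here the expectation is over both $V$ and the record.
It suffices to prove $\E\abs S=\cO(k^2T/\sqrt D)$ and integrate over $\phi$.

Condition on $V$.
Lemma~\ref{lem:oneround} then applies in every round, conditionally on the earlier outcomes.

We begin with the first sum in $S$.
By \eqref{eq:admissible} and $W\preceq\tau I$, we have $\norm{y_k}^2\le\tau(2/t)^{2k-1}$.
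Hence \eqref{eq:one-c} gives $\E\abs{v_0^\dagger A_{n,t}y_k}^2\le k^2(\kappa/4)^k/D$.
The first sum therefore has expected modulus at most $kT(\kappa/4)^{k/2}/\sqrt D$.

For the second sum, fix $j$ and put $a_n=PA_{n,j}v_0$ and $b_n=PA_{n,1}y_j$.
These are martingale differences in $\cV$.
By \eqref{eq:admissible}, \eqref{eq:one-a}, \eqref{eq:one-b}, and $1/\tau\le\kappa/D$, their conditional covariance matrices are at most $\alpha P$ and $\alpha'P$, where
\[
\alpha=8k^2t\,\vartheta^{j-1}\kappa/D,\qquad \alpha'=2k^2(2/t)^{2j-1}\kappa/D .
\]
Split the double sum according to the later round:
\[
\sum_{n\ne n'}a_n^\dagger b_{n'}=\sum_na_n^\dagger\Big(\sum_{n'<n}b_{n'}\Big)+\sum_n\Big(\sum_{n'<n}a_{n'}\Big)^{\!\dagger}b_n .
\]
Both sums on the right are martingales.
We have $\E\norm{\sum_{n'<n}b_{n'}}^2\le(n-1)D\alpha'$, and likewise for $a$.
So each of the two sums has second moment at most
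\[
\tfrac12T^2D\alpha\alpha'=16\,k^4T^2\kappa^2(\kappa/4)^{j-1}/D .
\]
Summing over $j$, we obtain
\begin{equation}\label{eq:Sbound}
\E\big[\abs S\,\big|\,V\big]=\cO\Big(\frac{k^2T}{\sqrt D}\Big)\cdot\kappa\sum_{j=0}^k(\kappa/4)^{j/2}.
\end{equation}

It remains to average over $V$.
If $\norm{\Gamma-I}_F\le1/2$, then $\tau\ge D\,\tr(B\Gamma)\ge D/2$.
In that case $\kappa=2$ and the last factor in \eqref{eq:Sbound} is $\cO(1)$.
By \eqref{eq:gram}, the complementary event has probability at most $4t^2/D$.
There we use $\tau\ge\beta D$, which gives $\kappa\le t$ and bounds the last factor by $t^{2+k/2}$.
Finally, $t^{4+k/2}/D=\cO(1)$ by \eqref{eq:Dlarge}.
\end{proof}

\section{Lower bounds}
\subsection{Constructing hard instances}
We must place the ring so that the coefficient $o_0+ko$ in Lemma~\ref{lem:conc} is large.

\begin{lemma}\label{lem:place}
Let $d\ge2t$ and $\norm{O}_\infty=1$.
There are a unit vector $f$ and a subspace $\cV\perp f$ of dimension $D\ge\lfloor d/2\rfloor-1$ such that $o_0=f^\dagger Of$ and $o=\tr(PO)/D$ satisfy
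\[
\abs{o_0+ko}\ge\tfrac14\max\{1,\,t\norm{O}_1/d\}.
\]
\end{lemma}
\begin{proof}
After changing the sign of $O$ if necessary, there is a unit vector $f_1$ with $Of_1=f_1$.
The remaining $d-1$ eigenvalues have absolute sum $L=\norm{O}_1-1$.

As in~\cite{YLD}, some $m=\lfloor d/2\rfloor$ of them have a sum of modulus at least $L/4$.
To see this, note that the largest $m$ are all nonnegative or the smallest $m$ are all nonpositive.
By symmetry assume the former, and let $L_+$ be the sum of the largest $m$.
The positive eigenvalues total at most $2L_+$, so the negative ones total at most $2L_+-L$.
The smallest $m$ include all negative ones, and hence sum to at most $3L_+-L$.
Either $L_+\ge L/4$ or $3L_+-L\le-L/4$.

Let $\cV'\perp f_1$ be the span of the $m$ chosen eigenvectors, and let $o$ be the mean of their eigenvalues.
Then $\abs o\ge L/(2d)$.
If $t\abs o<1/2$, take $f=f_1$ and $\cV=\cV'$, which gives $o_0+ko\ge1/2$.
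Otherwise take a unit vector $f\in\cV'$ with $f^\dagger Of=o$, and let $\cV$ be its orthogonal complement in $\cV'$.
The normalized trace on $\cV$ is still $o$, so $o_0+ko=to$.
In both cases $\abs{o_0+ko}\ge\max\{1/2,t\abs o\}$.
If $t\norm{O}_1/d\ge1$, then $\norm{O}_1\ge2$ and hence $\abs o\ge\norm{O}_1/(4d)$.
\end{proof}

\subsection{Estimating $\tr(\rho^{k+1}O)$ for an arbitrary observable}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first recall the dimension-independent bound (cf.~\cite{CWYZ}).
Up to sign, $O$ has orthogonal eigenvectors with eigenvalues $1$ and $o'\in[-1,1]$.
On their mixture with weights $p$ and $1-p$, the target equals $p^t+o'(1-p)^t$.
Its derivative is at least $t/4$ on the interval $[1-\frac1{2t},1-\frac1{4t}]$.
For $\eps\le1/36$, an estimator thus distinguishes two values of $p$ in this interval at distance $9\eps/t$.
The two states commute and have relative entropy $\cO(\eps^2/t)$.
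Pinsker's inequality gives
\begin{equation}\label{eq:coin}
N_k(O,\eps)=\Omega(t/\eps^2).
\end{equation}

Let $C_1$ be a large absolute constant, and recall that $\eps\le\Delta\le\delta_k\le1/(2t)$.
If $d\le C_1\delta_k^{-4}$, then $\Delta\sqrt d/\eps\le\sqrt{C_1}/\eps^2$.
If $\eps\le C_1t^2/\sqrt d$, then $\Delta\sqrt d/\eps\le C_1t/\eps^2$.
In either case \eqref{eq:coin} proves the theorem.

Otherwise, build $\cE_\phi$ from the $f$ and $\cV$ of Lemma~\ref{lem:place}.
Then $D\ge d/3$, condition \eqref{eq:Dlarge} holds, and the error term in Lemma~\ref{lem:conc} is at most $\eps$.
The coefficient of $\cos\phi$ in that lemma has modulus at least $e^{-17}\Delta/4$.
Take $\phi=\pi/2$ and $\phi'=\pi/2+10\pi e^{17}\eps/\Delta$, which is at most $\pi$ when $c$ is small.
The values around which $\tr(\rho^tO)$ concentrates under $\cE_\phi$ and $\cE_{\phi'}$ then differ by at least $5\eps$.

Under either ensemble, the estimate lies within $2\eps$ of the corresponding value with probability at least $0.89$.
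Hence $d_{\mathrm{TV}}(\mathsf P_\phi,\mathsf P_{\phi'})\ge0.78$, and Theorem~\ref{thm:ring} gives $kT=\Omega(\Delta\sqrt d/\eps)$.
Combining this with \eqref{eq:coin} and decreasing $c$ completes the proof.
\end{proof}

\section{Upper bounds}
\subsection{Extrapolating one power sum}
For distinct reals $x_0,\dots,x_m$, define
\[
E(x_0,\dots,x_m):=\Big(\sum_{i=0}^m\prod_{j\ne i}\abs{x_i-x_j}^{-1}\Big)^{-1},
\]
so that $E(x_0)=1$.
Recall the divided difference $\sum_ig(x_i)/\prod_{j\ne i}(x_i-x_j)$.
It vanishes on polynomials of degree below $m$ and equals $1$ on monic polynomials of degree $m$.
Its coefficients alternate in sign along the sorted points.
The following lemma is proved in Section~\ref{sec:nodes}.

\begin{lemma}\label{lem:nodes}
If $m\ge1$ and $x_0,\dots,x_m\ge0$ are distinct, then $E(x_0,\dots,x_m)\le\big(\frac1{2m}\sum_ix_i\big)^m$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
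Pad $p$ and $q$ with zeros to the same length and sort both in nonincreasing order.
We may assume $p\ne q$. For a polynomial $g$, put
\[
\Lambda(g):=\sum_i\int_{q_i}^{p_i}g(x)\,dx,
\qquad\text{so that}\qquad
\Lambda(x^{j-1})=\frac{m_j(p)-m_j(q)}{j}.
\]
We will find a monic $g$ of degree $k$ such that $\Lambda(g)\le32\delta_k/t$, and whose roots are nonnegative and sum to at most $2$.
The coefficients of such a $g$ have absolute sum at most $e^2<8$.
It follows that $\Lambda(x^k)\le32\delta_k/t+8\eta$.
Multiplying by $t$, and then exchanging $p$ and $q$, proves the theorem.

\medskip\noindent\textbf{Step 1: alternating points.}
Let $J_i$ be the open interval between $p_i$ and $q_i$, and give it the sign of $p_i-q_i$.
Intervals of opposite signs are disjoint.
For example, if $i<i'$, $p_i>q_i$, and $q_{i'}>p_{i'}$, then $p_i>q_i\ge q_{i'}>p_{i'}$.

Apply Gaussian quadrature on each nonempty $J_i$.
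This gives a finite set $X\subset\bigcup_iJ_i$ and weights $\nu_x>0$ such that
\begin{equation}\label{eq:quad}
\Lambda(g)=\sum_{x\in X}\nu_x\,\sigma(x)g(x)\quad\text{whenever }\deg g\le k,
\qquad\sum_{x\in X}\nu_x=\norm{p-q}_1 .
\end{equation}
Here $\sigma(x)$ is the common sign of the intervals containing $x$.

Suppose $x_0>\dots>x_m$ are points of $X$ with alternating signs.
For each $x_j$ choose one of the intervals $J_i$ containing it, and call it $(l_j,u_j)$.
Consecutive chosen intervals have opposite signs, so $l_{j-1}\ge u_j>x_j$.
Put
\[
h:=u_0+\sum_{i\text{ not chosen}}(p_i+q_i).
\]
The chosen intervals are disjoint and lie in $[0,u_0]$.
Also $2\ge\sum_i(p_i+q_i)\ge h+\sum_{j=1}^m(l_{j-1}+u_j)$. Therefore
\begin{equation}\label{eq:budget}
\norm{p-q}_1\le h,\qquad x_0\le\min\{h,1\},\qquad x_1+\dots+x_m\le1-h/2 .
\end{equation}

\medskip\noindent\textbf{Step 2: few sign changes.}
Suppose $X$ has no alternating sequence of $k+1$ points.
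Then it splits into $m+1\le k$ maximal blocks of consecutive points of equal sign.
Let $x_0>\dots>x_m$ be the largest points of these blocks.
On $X$, the product $\sigma(x)\prod_{j=1}^m(x-x_j)$ is zero or has sign $\sigma(x_0)$.
Define
\[
g(x)=\prod_{j=1}^m(x-x_j)\cdot
\begin{cases}
x^{k-m},&\sigma(x_0)=-1,\\
(x-1)\,x^{k-m-1},&\sigma(x_0)=+1.
\end{cases}
\]
Then $\sigma g\le0$ on $X$, so $\Lambda(g)\le0$.
The roots of $g$ sum to at most $2$ by \eqref{eq:budget}.

\medskip\noindent\textbf{Step 3: many sign changes.}
Now suppose $X$ has an alternating sequence of $k+1$ points.
Consider the linear program that minimizes $\max_{x\in X}\sigma(x)g(x)$ over real monic $g$ of degree $k$.
Its dual maximizes $\sum_x\mu_x\sigma(x)x^k$ over probability vectors $\mu$ on $X$ satisfying $\sum_x\mu_x\sigma(x)x^j=0$ for $0\le j<k$.
The divided difference on an alternating sequence shows that the dual is feasible.
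So both programs attain a common value $E^*$.

The dual has $k+1$ equality constraints, so some optimal $\mu$ is supported on at most $k+1$ points.
By the Vandermonde determinant, its support consists of exactly $k+1$ points $x_0>\dots>x_k$, and $(\mu_x\sigma(x))_x$ is a multiple of their divided difference.
These points therefore alternate in sign, and $\abs{E^*}=E(x_0,\dots,x_k)>0$.

Let $g$ be optimal for the primal.
Complementary slackness gives $g(x_j)=\sigma(x_j)E^*$.
So $g$ has one root in each interval $(x_j,x_{j-1})$, and by \eqref{eq:budget} its roots sum to at most $2$.
Moreover, \eqref{eq:quad} and \eqref{eq:budget} give $\Lambda(g)\le h\,E(x_0,\dots,x_k)$.

Dropping the term $i=0$ in the definition of $E$, and using $x_0-x_i\le h$, we get
$E(x_0,\dots,x_k)\le h\,E(x_1,\dots,x_k)$.
For $k=1$ this gives $\Lambda(g)\le h^2\le4=32\delta_1/t$.
For $k\ge2$, Lemma~\ref{lem:nodes} and \eqref{eq:budget} give
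\[
\Lambda(g)\le h^2\Big(\frac{2-h}{4(k-1)}\Big)^{k-1}
=4^{2-k}\Big(\frac h2\Big)^2\Big(\frac{2-h}{k-1}\Big)^{k-1}
\le4^{2-k}\Big(\frac2t\Big)^t=\frac{32\,\delta_k}{t}.
\]
The last inequality is the AM--GM inequality for $t$ numbers with sum $2$.
\end{proof}

\subsection{Protocols above the threshold}
\begin{proof}[Proof of Theorem~\ref{thm:easy}]
We use the following extrapolation rule.
Let $A\succeq0$ have trace at most $1$, and suppose we know $\tr A,\dots,\tr A^k$ within $\eta$.
Consider all nonnegative vectors of sum at most $1$ whose first $k$ power sums are within $\eta$ of these estimates.
The spectrum of $A$ is one of them.
By Theorem~\ref{thm:gap}, their $t$-th power sums lie in an interval of length $32\delta_k+16t\eta$.
Its midpoint estimates $\tr A^t$ within
\begin{equation}
\zeta:=16\delta_k+8t\eta .
\end{equation}
Below, we repeat each direct estimate of Section~\ref{sec:sub} often enough that all of them succeed together with probability $0.9$.

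\medskip\noindent\textbf{State moments.}
Take $A=\rho$ and $\eta=\eps/(136t)$.
Then $\zeta\le\eps$ when $\eps\ge17\delta_k$.
Each of the $k$ moments takes $\cO(\log(2k)/\eta^2)$ rounds, which proves (a).

\medskip\noindent\textbf{Any $O$ with $\norm{O}_\infty\le1$, at error $\eps\ge50\delta_k$.}
First obtain $\hat a\in[-1,1]$ within $\eta$ of $\tr(\rho O)$, and put $O'=(O-\hat aI)/2$.
Then $\norm{O'}_\infty\le1$ and $\abs{\tr(\rho O')}\le\eta$.
For every $u\in[-1,1]$, the matrix
\[
A_u:=(1+\eta)^{-1}(I+uO')^{1/2}\rho\,(I+uO')^{1/2}
\]
is positive semidefinite with trace at most $1$.
Its moments $\tr A_u^j=(1+\eta)^{-j}\tr[((I+uO')\rho)^j]$ can be estimated directly for $j\le k$, with $R=2^k$.

The function $g(u)=\tr A_u^t$ is a polynomial of degree at most $t$, and
\[
\tr(\rho^tO)=(1+\eta)^t\big(2g'(0)/t+\hat a\,g(0)\big).
\]
Apply the extrapolation rule at $u=0$ and at the $2t$ points of Lemma~\ref{lem:riesz}.
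This estimates both $g(0)$ and $g'(0)/t$ within $\zeta$.
The final error is at most $3(1+\eta)^t\zeta$, which is at most $\eps$ when $\eta$ is a small constant multiple of $\eps/t$.
The cost is $2^{\cO(k)}/\eps^2$.

\medskip\noindent\textbf{Rank at most $r$ and $\norm{O}_\infty\le1$, at error $\eps\ge50\delta_k/t$.}
Write $O=O_+-O_-$ for the positive and negative parts, and let $\Pi$ project onto the support of $O$.
The matrices $A_\pm=(I-O_\pm)^{1/2}\rho(I-O_\pm)^{1/2}$ have trace at most $1$, and their first $k$ moments can be estimated directly.
So we can estimate $\tr A_\pm^t$ within $\zeta$.
Expanding $\tr[((I-O_\pm)\rho)^t]$ gives
\[
\tr A_-^t-\tr A_+^t=t\,\tr(\rho^tO)+Z .
\]
Here $Z$ is a signed sum of at most $2^{t+1}$ terms $\tr(O_\pm\rho^{j_1}\cdots O_\pm\rho^{j_l})$, with $l\ge2$ and positive exponents summing to $t$.

In particular, every exponent is at most $k$.
Hence $Z$ is determined by the matrices $\Pi\rho^j\Pi$ for $j\le k$.
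Estimate their entries directly within $\eta/r$, so that each matrix has Frobenius error at most $\eta$.
Since $\norm{\Pi\rho^j\Pi}_F\le1$ and $l\ge2$, each term of $Z$ then has error at most $(1+\eta)^t-1$, which is at most $2t\eta$ for $\eta\le1/t$.
The final error is at most $2\zeta/t+2^{t+2}\eta$.
This is at most $\eps$ when $\eta$ is a small constant multiple of $2^{-t}\eps$.
The cost is $2^{\cO(k)}r^4\log(2r)/\eps^2$.

\medskip\noindent\textbf{Proof of (b).}
Split $O=O_1+O_2$ along its eigenvectors, where $O_1$ has rank less than $r$ and $\norm{O_2}_\infty=s_r$.
Estimate $\tr(\rho^tO_1)$ within $\eps/2\ge50\delta_k/t$ by the low-rank protocol.
If $s_r\le\eps/2$, estimate $\tr(\rho^tO_2)$ by zero.
Otherwise apply the general protocol to $O_2/s_r$ with error $\eps/(2s_r)\ge50\delta_k$.
\end{proof}

\subsection{Protocols below the threshold}
\begin{proof}[Proof of Corollary~\ref{cor:tight}]
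The lower bound is Theorem~\ref{thm:main}.
For the upper bound, we follow~\cite{YLD} in splitting $t=a+b$ with $a=\lceil t/2\rceil$ and $b=\lfloor t/2\rfloor$.
The generalized swap test prepares the subnormalized states $\sigma_j=(\rho+\rho^j)/2$, and
\[
\rho^t=(2\sigma_a-\sigma_1)(2\sigma_b-\sigma_1).
\]
So it suffices to estimate four quantities $\tr(\sigma_i\sigma_jO)$, with $i,j\le a$, within $\eps/9$.

Apply the Kraus operators $K_\pm=((I\pm O)/2)^{1/2}$. Since $\sigma_i$ and $\sigma_j$ commute,
\[
\tr(\sigma_i\sigma_jO)=\tr\big[(K_+\sigma_iK_+)(K_+\sigma_jK_+)\big]-\tr\big[(K_-\sigma_iK_-)(K_-\sigma_jK_-)\big].
\]
When a preparation fails, output a flag state orthogonal to $\mathbb C^d$, using orthogonal flags for the two factors.
Each term is then an inner product of two normalized states in dimension $d+2$, and Lemma~\ref{lem:ALL} applies.
Each prepared copy is measured at once, so $a\le k$ replicas suffice.
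The eight inner products cost $\cO\big(k(\sqrt d/\eps+1/\eps^2)\big)$ samples in total.
\end{proof}

\section{Proofs of auxiliary lemmas}
\subsection{Proof of Lemma~\ref{lem:oneround}}\label{sec:oneround}
\begin{proof}
The identity $\sum_w\ell_w(W)=1$ holds for all $W$ of nonzero trace.
Differentiating it gives $\E A_j=0$.

Put $L_w=\langle w|W^{\otimes k}|w\rangle$ and $G_s=\cD_sL_w/L_w$.
Since $L_w$ has degree $k$, we have $G_s=0$ for $s>k$.
We first prove that, for $1\le s\le k$,
\begin{equation}\label{eq:G}
\E\abs{z^\dagger G_sy}^2\le2k^2\vartheta^{s-1}(y^\dagger W^{-1}y)\norm z^2/\tau .
\end{equation}

The derivative $\nabla_{ml}$ replaces one factor of $W^{\otimes k}$ by $|l\rangle\langle m|$.
Hence $z^\dagger(\cD_sL_w)y=\sum_u\langle w|X_u|w\rangle$, where $u=(u_1,\dots,u_s)$ runs over ordered tuples of distinct tensor positions, and
\[
X_u=\sum_{i_1,\dots,i_{s-1}=1}^D|i_1\rangle\langle z|_{u_1}\otimes|i_2\rangle\langle i_1|_{u_2}\otimes\dots\otimes|y\rangle\langle i_{s-1}|_{u_s}\otimes W^{\otimes(k-s)} .
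\]
For $s=1$ this means $|y\rangle\langle z|_{u_1}\otimes W^{\otimes(k-1)}$.
Let $Y_u=(W^{-1/2})^{\otimes k}X_u$ and $Y=\sum_uY_u$.
By Cauchy--Schwarz, $\abs{\sum_u\langle w|X_u|w\rangle}^2\le L_w\norm{Yw}^2$.
The outcome $w$ has probability $L_w/\tau^k$, so completeness of the POVM gives
\begin{equation}\label{eq:frob}
\E\abs{z^\dagger G_sy}^2\le\tau^{-k}\sum_w\norm{Yw}^2=\tau^{-k}\norm Y_F^2 .
\end{equation}

View $Y_u$ as a vector with $2k$ legs, namely a ket leg and a bra leg at each position.
It is a tensor product of the following factors:
\begin{itemize}
\item $z^\dagger$ on the bra leg of $u_1$, and $W^{-1/2}y$ on the ket leg of $u_s$;
\item a \emph{link} $W^{-1/2}P$ joining the ket leg of $u_a$ to the bra leg of $u_{a+1}$, for each $1\le a<s$;
\item $W^{1/2}$ joining the two legs of each remaining position.
\end{itemize}
Since $W\succeq\beta I$ and $W-\beta I$ has rank at most $t$,
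\[
\norm{W^{-1/2}P}_\infty^2\le1/\beta,\qquad (D-t)/\beta\le\norm{W^{-1/2}P}_F^2\le D/\beta .
\]
All the $Y_u$ therefore have the same norm, which satisfies
\begin{equation}\label{eq:Yu}
\norm{Y_u}_F^2\le\norm z^2(y^\dagger W^{-1}y)(D/\beta)^{s-1}\tau^{k-s}.
\end{equation}
For $s=1$, the triangle inequality gives $\norm Y_F^2\le k^2\norm{Y_u}_F^2$, and \eqref{eq:G} follows.

For $s\ge2$, we show that the $Y_u$ are nearly orthogonal. We may assume $y,z\ne0$.
A tuple is determined by its set of consecutive ordered pairs.
So if $u\ne u'$, some link of $Y_u$ is not a link of $Y_{u'}$.
The two legs of this link sit at different positions, and hence belong to different tensor factors of $Y_{u'}$.
The reduced state of the normalized $Y_{u'}$ on these two legs is thus a product state.
Its fidelity with the normalized link is at most the largest squared Schmidt coefficient of the link, which is at most $1/(D-t)$.
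This fidelity bounds the squared overlap of the normalized vectors, so
\[
\abs{\langle Y_u,Y_{u'}\rangle}\le\norm{Y_u}_F^2/\sqrt{D-t}.
\]
There are at most $k^s$ tuples, and $k^s\le\sqrt{D-t}$ by \eqref{eq:Dlarge}.
Hence $\norm Y_F^2\le2k^s\norm{Y_u}_F^2$.
Together with \eqref{eq:frob}, \eqref{eq:Yu}, and $kD/(\beta\tau)\le\vartheta$, this proves \eqref{eq:G}.

We now include the normalization $\ell_w=L_w\tau^{-k}$.
For $j=1$, we have $A_1=G_1-(k/\tau)I=G_1-\E G_1$.
Centering does not increase second moments.
So \eqref{eq:G} and \eqref{eq:admissible} give \eqref{eq:one-a} and the case $j=1$ of \eqref{eq:one-b}.

Let $2\le j\le t$, and expand $\cD_j(L_w\tau^{-k})$ by the product rule.
Since $\nabla\tau=I$, each derivative that hits $\tau^{-k}$ inserts an identity matrix into the chain.
Terms in which the last derivative hits $\tau^{-k}$ end in $P$, so they annihilate $v_0$.
Thus $A_jv_0-G_jv_0$ is a sum of at most $2^t$ terms of the form
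\[
\pm\,k(k+1)\cdots(k+m-1)\,\tau^{-m}P^aG_{j-m}v_0,\qquad 1\le m<j,\quad a\in\{0,1\}.
\]
Put $R_j=(2k^2t\,\vartheta^{j-1}\norm z^2/\tau)^{1/2}$.
By \eqref{eq:G}, \eqref{eq:admissible}, and $\vartheta\ge1/2$, the inner product of such a term with $z$ has $L^2$ norm at most $(3t/\tau)^mR_j$.
Using $\tau\ge16D/t$ and \eqref{eq:Dlarge}, we conclude that
\[
\big(\E\abs{z^\dagger(A_j-G_j)v_0}^2\big)^{1/2}\le\frac{2^tt^2}{D}R_j\le\frac{R_j}{t\sqrt D}.
\]
For $j\le k$ we also have $\E\abs{z^\dagger G_jv_0}^2\le R_j^2$, which gives \eqref{eq:one-b}.
For $j=t$ we have $G_t=0$, which gives \eqref{eq:one-c}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:nodes}}\label{sec:nodes}
The weights used below are those of the persymmetric Jacobi matrix with the given spectrum~\cite{dBG}, although we do not need that symmetry.

\begin{proof}
Write $E=E(x_0,\dots,x_m)$.
The numbers $\mu_i=E/\prod_{j\ne i}\abs{x_i-x_j}$ define a probability measure $\mu$ on the points $x_i$.
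Let $\pi$ be the monic orthogonal polynomial of degree $m$ for $\mu$.
Its divided difference equals $1$, so
\[
E\le\sum_i\mu_i\abs{\pi(x_i)}\le\norm\pi_{L^2(\mu)} .
\]
In the basis of orthonormal polynomials, multiplication by $x$ on $L^2(\mu)$ is a symmetric tridiagonal matrix $J$ with positive off-diagonal entries $b_1,\dots,b_m$.
Comparing leading coefficients in the three-term recurrence gives $\norm\pi_{L^2(\mu)}=b_1\cdots b_m$.

The eigenvalues of $J$ are $x_0,\dots,x_m$, so $J\succeq0$.
Evaluating its quadratic form at $(1,-1,1,\dots)$ gives $2\sum_jb_j\le\tr J=\sum_ix_i$.
The AM--GM inequality now yields $E\le b_1\cdots b_m\le\big(\frac1{2m}\sum_ix_i\big)^m$.
\end{proof}

\end{document}
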